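# Exponentially Many Time-Fuel Optimal Sequences from a Single Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transfer of a controllable single input linear time invariant (LTI) system to the origin with $|u|\le1$, free final time and cost $\int_0^{t_f}(k+|u|)\,dt$ is considered. We ask how many bang-off-bang sequences can be optimal for one initial state as the weight $k$ varies. For every such system of order $n\ge9$ and every $\bar k>0$, we construct an open set of initial states, arbitrarily near the origin, with at least $2^{(n-9)/4}$ local optima at $k=\bar k$. All of them satisfy Pontryagin's minimum principle. As $k$ crosses a short interval around $\bar k$, the globally optimal sequence takes at least as many values, and its last blocks run through a Gray code. For real non-zero eigenvalues at most $2^{n+3}$ sequences can occur, so the worst case is $2^{\Theta(n)}$. The local optima are all local minimizers of a single switching time program. The result concerns exact optima and does not obstruct approximation of the optimal cost.

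**Index Terms.** Time-fuel optimal control, bang-off-bang sequences, local minima, parametric optimization.

## I. Introduction

The time-fuel cost balances the duration of a state transfer against the time for which the actuator is on. Its two ingredients are well behaved for linear systems. The minimum time problem with the origin as target has exactly one extremal. The minimum fuel problem with fixed final time is convex, so Pontryagin's minimum principle (PMP) [2] is sufficient for it; see [3] for both facts. For the combined cost, explicit solutions are known for systems of low order [4], [5].

For a general order $n$ and real non-zero eigenvalues, Sarkar, Patil and Kar [1], building on the switching bound of Hájek [6], list exponentially many candidate sequences of $+1$, $0$ and $-1$. They attach non-linear programs (NLPs) in the switching instants to these candidates, and they point out that local solvers carry no global guarantee. They also propose labelling initial states by their valid sequences in order to shorten the list. In their second order example, the weight $k$ is swept for one initial state and a single sequence is reported.

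This suggests a question. *How much of the list can one initial state use?* The list might be long only because different states need different sequences, with each state having a few extremals and a few changes of sequence as $k$ varies.

Changes of sequence with the weight have been studied on examples. Singh [7] finds three structures for a two-mass-spring system. Multiple minimum fuel extremals are seen numerically in non-linear orbit transfers, where they are associated with the number of revolutions [8]. We know of no earlier lower bound, for either quantity in the LTI time-fuel problem, that grows with the order.

In this article we show that both quantities are exponential in $n$, for suitable initial states of *every* controllable single input system. Neither oscillation nor a long horizon is needed. The proof perturbs the control $u\equiv+1$ by short gaps. A limit of the dual problem is then an optimization over non-negative polynomials with upper bounds at finitely many points. When these points are placed at geometric scales, the constraints approximate an iterated tent map.

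The finite dimensional mechanism is known. Deformed cubes go back to Klee and Minty [9]. Exponential parametric paths are known for linear programs [10], [11], support vector machines [12] and the lasso [13]. Folding descriptions of polygons appear in [14], and the tent map identity for the parabola used below is Yarotsky's [15]. Bach, Disser, Huiberts and Mosis [16] combine a parabolic polygon with a quadratic objective, and they also match curvature on a short arc. These constructions are free to choose their matrices. Here the plant is given, and only the initial state can be chosen. Our contribution is to realize the mechanism under this restriction, with optimality over all final times.

## II. Mathematical Notation and Preliminaries

We write $y_+=\max(y,0)$. The space of real polynomials of degree at most $d$, with a fixed norm, is $\mathcal P_d$. The *sequence* of a piecewise constant control lists its successive values.

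Fix $m\ge1$ and put
$$N=2^m,\qquad \Delta=2^{-m},\qquad a_i=-1+(2i+1)\Delta\quad(0\le i<N).$$
Write $i=\sum_{j=1}^m d_j2^{m-j}$ in binary and set $d_0=0$. The reflected Gray code of $i$ has the bits $g_j(i)=d_j+d_{j-1}\bmod 2$. With the *blocks* $W_0=(0)$ and $W_1=(0,-1,0)$, define
$$\Sigma_i=(+1,W_{g_m(i)},+1,W_{g_{m-1}(i)},\dots,+1,W_{g_1(i)},+1,0,-1).$$
A sequence ends with at most one $\Sigma_i$, since the blocks can be read from the right.

The first lemma is a standard fact on variational convergence (cf. [17, Ch. 7]).

**Lemma 1.** *Let $G_\nu:\mathbb R^d\to[-\infty,\infty)$ be concave and upper semicontinuous. Let $G$ have a finite maximum and a bounded set $Z$ of maximizers. Suppose that*

*(i) $\limsup G_\nu(z_\nu)\le G(z)$ whenever $z_\nu\to z$;*

*(ii) $G_\nu\to G$ pointwise on a bounded set $Z^\circ$ with $\sup_{Z^\circ}G=\max G$.*

*Then $G_\nu$ has maximizers for large $\nu$. They are uniformly bounded, their limit points lie in $Z$, and $\max G_\nu\to\max G$.*

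*Proof.* Maximize $G_\nu$ over a closed ball with $Z\cup Z^\circ$ in its interior. By (ii), the lower limit of the maxima is at least $\max G$. By (i), the maxima converge to $\max G$ and limit points of maximizers lie in $Z$. For large $\nu$ all these maximizers are therefore interior. By concavity they are exactly the global maximizers. ∎

**Definition 1.** Let $\Omega_0,\dots,\Omega_{N-1}$ be disjoint compact intervals. A function $Y(\vartheta,\zeta)$, with parameter $\zeta\in[-1,1]$, *has wells* $\Omega_i$ if the following hold for every $\zeta$.

- (W1) The minimum of $Y(\cdot,\zeta)$ over each $\Omega_i$ is attained, and only in the interior.
- (W2) The global minimum is attained, and only in $\bigcup_i\Omega_i$. For $\zeta=a_i$ it is attained only in $\Omega_i$.

**Lemma 2.** *Let $Y$ be continuous with wells $\Omega_i$. Let $Y_\nu(\cdot,\zeta)$ be lower semicontinuous and have global minimizers, and let $Y_\nu\to Y$ uniformly on $\bigcup_i\Omega_i\times[-1,1]$. Suppose that, whenever $\zeta_\nu\to\zeta$, global minimizers of $Y_\nu(\cdot,\zeta_\nu)$ stay bounded and their limit points minimize $Y(\cdot,\zeta)$. Then $Y_\nu$ has the same wells for large $\nu$.*

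*Proof.* By compactness, the values of $Y$ at the endpoints of $\Omega_i$ exceed its minimum there by a margin independent of $\zeta$. This gives (W1). If (W2) failed along a subsequence, a further subsequence would give a global minimizer of $Y$ outside the interiors of the required intervals. ∎

## III. Problem Formulation

Let $(\mathbf A,\mathbf B)$ be a controllable pair with $\mathbf A\in\mathbb R^{n\times n}$ and $\mathbf B\in\mathbb R^{n}$, and let
$$\dot{\mathbf x}=\mathbf{Ax}+\mathbf Bu,\qquad |u|\le1 .$$
No assumption is made on the eigenvalues. A *transfer* of $\mathbf x_0$ is a pair $(u,t_f)$, with $u$ measurable and $|u|\le 1$, such that
$$\mathbf x_0=-\int_0^{t_f}e^{-\mathbf At}\mathbf Bu(t)\,dt. \tag{1}$$

**Problem 1.** Given $\mathbf x_0$ and $k>0$, minimize $J=\int_0^{t_f}(k+|u|)\,dt$ over all transfers.

**Definition 2.** A transfer is a *local optimum* if it minimizes $J$ among all transfers with final time in some neighbourhood of its own.

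The competing controls in this definition need not be close to the given one. A transfer *satisfies the PMP* if there is a costate with $\dot{\mathbf p}=-\mathbf A^T\mathbf p$ such that $u$ minimizes $H=k+|u|+\mathbf p^T(\mathbf{Ax}+\mathbf Bu)$ and $H=0$ at $t_f$.

### A. Local and global solutions to Problem 1

**Theorem 1.** *Let $m\ge1$, $n\ge4m+2$, $n-m$ even, and $\bar k>0$. There exist*

- *a non-empty open set $X$ inside any given neighbourhood of the origin,*
- *an arbitrarily short interval $I$ centred at $\bar k$, with weights $k_0<\dots<k_{N-1}$ in $I$,*
- *disjoint compact time intervals $\mathcal T_0>\dots>\mathcal T_{N-1}$,*

*such that the following hold for every $\mathbf x_0\in X$.*

*(i) For $t_f\in\mathcal T_i$, the minimum fuel transfer with final time $t_f$ exists, is unique and is bang-off-bang. Its sequence ends with $\Sigma_i$. It is a sub-sequence of the alternating sequence $(0,+1,0,-1,\dots,0,(-1)^{n-1})$ with $n$ non-zero entries.*

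*(ii) For every $k\in I$ and every $i$, Problem 1 has a local optimum with final time in the interior of $\mathcal T_i$. It satisfies the PMP.*

*(iii) For $k\in I$, every global optimum has its final time in $\bigcup_i\mathcal T_i$. For $k=k_i$ that time lies in $\mathcal T_i$.*

Section IV reduces Problem 1 to a problem on polynomials, and Section V chooses the data of that problem. The proof is completed in Section VI.

### B. Fixed final time

Let $F(t_f)$ be the least value of $\|u\|_1$ over transfers with final time $t_f$, and $+\infty$ if there are none. The function $F$ is non-increasing. By weak-\* compactness, it is lower semicontinuous and attained where finite. Problem 1 is the minimization of $kt_f+F(t_f)$, so it has a solution whenever a transfer exists.

For $\mathbf v\in\mathbb R^n$ put $\psi(t)=\mathbf v^Te^{-\mathbf At}\mathbf B$ and
$$D(\mathbf v,t_f)=-\mathbf v^T\mathbf x_0-\int_0^{t_f}(|\psi|-1)_+\,dt .$$

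**Lemma 3.** *Always $F(t_f)\ge D(\mathbf v,t_f)$. If $\mathbf v$ maximizes $D(\cdot,t_f)$ and $\psi$ is not constant, equality holds. The unique minimum fuel control is then $\operatorname{sgn}\psi$ where $|\psi|>1$, and $0$ where $|\psi|<1$.*

*Proof.* Integrate $|u|\ge u\psi-(|\psi|-1)_+$ and use (1). Where $|\psi|\ne1$, equality holds only for the stated value of $u$. A non-constant analytic $\psi$ has $|\psi|=1$ at finitely many points of $[0,t_f]$. Hence $D$ is differentiable at $\mathbf v$, and the vanishing of its gradient is (1) for the stated control. ∎

## IV. Optimal Control Problem to Polynomial Optimization Problem

### A. Constraints and cost function

Write $n=2M+m+2$. The hypotheses of Theorem 1 give $M\ge m+\lceil m/2\rceil\ge m+1$. Fix distinct non-zero points $\tau_1,\dots,\tau_M\in(-1,1)$, bounds $\beta_j>0$ and a linear functional $\ell$ on $\mathcal P_m$. The set
$$K=\{h\in\mathcal P_m:\ h\ge0\text{ on }[-1,1],\ \ h(\tau_j)\le\beta_j\text{ for all }j\}$$
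is convex and compact. For $\theta\ge0$ define
$$\Phi(\theta)=\max_{h\in K}\big[\ell(h)-\pi(h(1),\theta)\big],\qquad \pi(c,\theta)=\frac{(c\theta-2)_+^2}{4c}, \tag{2}$$
with $\pi(0,\theta)=0$. The function $\pi$ is continuous and convex in each variable. The function $\Phi$ is continuous and non-negative.

**Definition 3.** A value $\theta$ is *regular* if every maximizer $h$ in (2) has these properties: $h(1)\theta>2$; $h>0$ on $[0,1]$, at $-1$ and at every $\tau_j$; and every zero of $h$ in $[-1,1]$ has order exactly two.

The point $\tau_j$ is *slack* at $\theta$ if $h(\tau_j)<\beta_j$ for every maximizer. It is *binding* if deleting the constraint $h(\tau_j)\le\beta_j$ strictly increases the supremum in (2).

### B. Initial states

Let $\varepsilon>0$ be small. Introduce the time $s$ by $t=\varepsilon^5(s+1)$, and write its final value as $T=1+\varepsilon^2\theta$. Fix $T_{\max}\ge2$. Constants in this section may depend on the system, the data and $T_{\max}$.

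By controllability, each $\phi\in\mathcal P_{n-1}$ determines a unique $\mathbf v$ such that
$$\hat\phi(s)=\mathbf v^Te^{-\mathbf A\varepsilon^5(s+1)}\mathbf B$$
has the same derivatives of order less than $n$ as $\phi$ at $s=-1$. By the Cayley–Hamilton theorem, $\hat\phi$ solves a monic linear equation of order $n$ whose other coefficients are $O(\varepsilon^5)$. Therefore
$$\|\hat\phi-\phi\|_{C^2[-1,T_{\max}]}=O(\varepsilon^5\|\phi\|). \tag{3}$$
Put $L_{\mathbf x_0}(\phi)=-\varepsilon^{-5}\mathbf v^T\mathbf x_0$. The map $\mathbf x_0\mapsto L_{\mathbf x_0}$ is an isomorphism onto the dual of $\mathcal P_{n-1}$. Condition (1) says that $\int_{-1}^Tu\hat\phi\,ds=L_{\mathbf x_0}(\phi)$ for all $\phi$.

Define
$$\omega_0(s)=\prod_j\frac{(s-\tau_j)^2}{(1-\tau_j)^2},\qquad \gamma_j=\tfrac12(1-\tau_j)\,\omega_0''(\tau_j),\qquad w_j=\sqrt{\frac2{\gamma_j\beta_j}},$$
$$\omega_\varepsilon(s)=\prod_j\frac{(s-\tau_j)^2-\varepsilon^2w_j^2}{(1-\tau_j)^2-\varepsilon^2w_j^2}.$$
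The $j$-th *gap* is the interval $|s-\tau_j|<\varepsilon w_j$. Let $u^\circ$ equal $1$ on $[-1,1]$ outside the gaps and $0$ elsewhere, and put $F^\circ=\int u^\circ ds$.

By polynomial division, each $\phi\in\mathcal P_{n-1}$ has a unique representation
$$\phi=1+\varepsilon^{-2}(1-s)\,\omega_\varepsilon h+q,\qquad h\in\mathcal P_m,\quad q\in\mathcal P_{2M}, \tag{4}$$
and $h$ depends linearly on $\phi$. Set
$$L_\varepsilon(\phi)=\int u^\circ\phi\,ds+\varepsilon^2\ell(h),\qquad X_\varepsilon=\{\mathbf x_0:\|L_{\mathbf x_0}-L_\varepsilon\|<\varepsilon^5\}.$$
The set $X_\varepsilon$ is non-empty and open. For $\mathbf x_0\in X_\varepsilon$ and $t_f=\varepsilon^5(2+\varepsilon^2\theta)$, let $\Phi_\varepsilon(\theta)=\varepsilon^{-2}\big(\varepsilon^{-5}F(t_f)-F^\circ\big)$. Then
$$kt_f+F(t_f)=\varepsilon^5(2k+F^\circ)+\varepsilon^7\big(k\theta+\Phi_\varepsilon(\theta)\big). \tag{5}$$

### C. Correspondence between the two problems

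**Proposition 1.** *Let $\varepsilon\to0$ along a sequence, with arbitrary $\mathbf x_0\in X_\varepsilon$.*

*(i) For a constant $C$, we have $\Phi_\varepsilon(\theta)=\infty$ if $\theta<-C\varepsilon$, and $\Phi_\varepsilon(\theta)\ge-C\varepsilon$ if $T\le T_{\max}$.*

*(ii) If $\theta_\varepsilon\to\theta\ge0$, then $\liminf\Phi_\varepsilon(\theta_\varepsilon)\ge\Phi(\theta)$.*

*(iii) If moreover $\theta$ is regular, then $\Phi_\varepsilon(\theta_\varepsilon)\to\Phi(\theta)$. For small $\varepsilon$ the minimum fuel control is unique. It equals $+1$ apart from at most $M+m/2$ interior blocks and a final $(0,-1)$. The blocks in $s\ge0$ consist of exactly one near each positive $\tau_j$.*

*(iv) In case (iii), the block near $\tau_j$ is $W_0$ if $\tau_j$ is slack, and $W_1$ if it is binding.*

*Proof.* We use the coordinates $z=(h,y)$ for $\phi$, where $y_0=q(1)$ and $y_j^\pm=q(\tau_j\pm\varepsilon w_j)$. The function
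$$G_\varepsilon(z,\theta)=\varepsilon^{-2}\Big[L_{\mathbf x_0}(\phi)-\int_{-1}^T(|\hat\phi|-1)_+\,ds-F^\circ\Big]$$
is concave in $z$. Lemma 3 gives $\Phi_\varepsilon\ge G_\varepsilon$.

*Step 1: estimates for bounded $z$.* The value of $q$ at $1$, its values at the left ends of the gaps, and its divided differences across the gaps are $O(1/\varepsilon)$. These functionals converge to a Hermite basis of the dual of $\mathcal P_{2M}$. Hence $\|q\|=O(1/\varepsilon)$ and $\|\phi\|=O(\varepsilon^{-2})$. By (3) and the definition of $X_\varepsilon$, for $1\le T\le T_{\max}$,
$$G_\varepsilon(z,\theta)=\ell(h)-\varepsilon^{-2}\int_{-1}^T\rho_{u^\circ(s)}(\phi(s))\,ds+O(\varepsilon), \tag{6}$$
where
$$\rho_0(\phi)=(|\phi|-1)_+,\qquad \rho_1(\phi)=(1-\phi)_++(-1-\phi)_+ .$$
Suppose that $z_\varepsilon\to z=(h,y)$, and put $c=h(1)$. Formula (4) and the bound on $q$ give, locally uniformly in $\sigma$,
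$$\varepsilon^2(\phi-1)\to\Psi:=(1-s)\,\omega_0h\quad\text{in }\mathcal P_{n-1}, \tag{7}$$
$$\phi(\tau_j+\varepsilon\sigma)\to1+\gamma_jh(\tau_j)(\sigma^2-w_j^2)+\frac{y_j^+(w_j+\sigma)+y_j^-(w_j-\sigma)}{2w_j}, \tag{8}$$
$$\phi(1+\varepsilon^2\sigma)\to1+y_0-c\sigma . \tag{9}$$

*Step 2: the limit function.* Let
$$\Pi=\int_{-\infty}^0\rho_1(1+y_0-c\sigma)\,d\sigma+\int_0^\theta\rho_0(1+y_0-c\sigma)\,d\sigma .$$
Put $G(z,\theta)=\ell(h)-\Pi$ if $h\in K$ and all $y_j^\pm=0$, and $G=-\infty$ otherwise.

Let $\theta>0$. If $c>0$ and $0\le y_0\le c\theta$, then
$$\Pi=\frac{y_0^2+(c\theta-2-y_0)_+^2}{2c}.$$
For $y_0$ outside this interval, $\Pi$ exceeds its value at the nearer endpoint. If $c=0$, then $\Pi=\theta y_0$ for $y_0\ge0$ and $\Pi=\infty$ for $y_0<0$. In both cases the unique minimizing value is
$$y_0=\tfrac12(c\theta-2)_+, \tag{10}$$
and it gives $\Pi=\pi(c,\theta)$. Thus $\max_zG=\Phi(\theta)$, with a bounded set of maximizers.

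*Step 3: upper limit.* We claim that $\limsup G_\varepsilon(z_\varepsilon,\theta_\varepsilon)\le G(z,\theta)$ if $z_\varepsilon\to z$ and $\theta_\varepsilon\to\theta>0$. It suffices to consider subsequences on which $G_\varepsilon$ is bounded below. On these, the integral in (6) is $O(\varepsilon^2)$.

By (7), $h\ge0$ on $[-1,1]$, since otherwise that integral would diverge. The integral is also $o(\varepsilon)$. So the limit in (8) is at least $1$ for $|\sigma|>w_j$ and lies in $[-1,1]$ for $|\sigma|<w_j$. It equals $1$ at $\pm w_j$, which gives $y_j^\pm=0$. Its value at $0$ is then $1-2h(\tau_j)/\beta_j$, which gives $h(\tau_j)\le\beta_j$. Fatou's lemma and (9) now prove the claim.

*Step 4: test points.* Call $z$ a *test point* if $h\in K$, all $h(\tau_j)<\beta_j$, all $y_j^\pm=0$, and (10) holds. Then
$$\phi-1=\omega_\varepsilon\,[\varepsilon^{-2}(1-s)h+y_0].$$
On $[-1,1]$ we therefore have $\phi\ge1$ outside the gaps and $\phi\le1$ inside them. By (8), $\phi>-1$ in the gaps for small $\varepsilon$. Only $[1,T]$ contributes to (6), so (9) gives
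$$G_\varepsilon(z,\theta_\varepsilon)\to\ell(h)-\pi(c,\theta)\qquad\text{whenever }0\le\theta_\varepsilon\to\theta. \tag{11}$$
The polynomials $h$ of test points are dense in $K$.

We now prove the four statements in order.

(i) Taking $z=0$ in (6) gives $\Phi_\varepsilon\ge-C\varepsilon$ for $1\le T\le T_{\max}$. Monotonicity extends this to $T<1$. Next, $L_{\mathbf x_0}(\omega_0)=\int_{-1}^1\omega_0\,ds+O(\varepsilon^3)$. A transfer with $T<1$ gives $L_{\mathbf x_0}(\omega_0)\le\int_{-1}^T\omega_0\,ds+O(\varepsilon^5)$. Since $\omega_0\ge0$ and $\omega_0(1)=1$, we get $1-T=O(\varepsilon^3)$, that is, $\theta\ge-C\varepsilon$.

(ii) By monotonicity we may replace $\theta_\varepsilon$ by $(\theta_\varepsilon)_+$. Then use (11) and density.

(iii) Steps 2–4 verify the hypotheses of Lemma 1. So $G_\varepsilon(\cdot,\theta_\varepsilon)$ has uniformly bounded maximizers, and its maximum tends to $\Phi(\theta)$. It suffices to argue along subsequences on which maximizers converge. The limit satisfies (10) and $y_j^\pm=0$, and its $h$ maximizes (2). By (3) and (7), $\varepsilon^2(\hat\phi-1)\to\Psi$ in $C^2$. In particular $\hat\phi$ is not constant. Lemma 3 gives convergence of the values and uniqueness of the control.

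By regularity, $\Psi$ is positive on $[-1,1)$ except at no more than $M+m/2$ interior double zeros. Those in $[0,1)$ are the positive $\tau_j$. Also $\Psi(1)=0$ and $\Psi'(1)=-c<0$. Choose small disjoint neighbourhoods of all these zeros. For small $\varepsilon$:

- Outside the neighbourhoods, $\hat\phi>1$.
- Near each double zero, $\hat\phi$ is strictly convex. It produces no block, $W_0$ or $W_1$.
- Near $\tau_j$, convexity and (8) show that $\min\hat\phi\to1-2h(\tau_j)/\beta_j<1$. So a block is present.
- Near $1$, $\hat\phi$ decreases strictly. By (9) and (10), $\hat\phi(T)\to-c\theta/2<-1$. This gives the final $(0,-1)$.

(iv) If $\tau_j$ is slack, the limit of $\min\hat\phi$ exceeds $-1$, so the block is $W_0$.

Let $\tau_j$ be binding. Suppose that, along a subsequence, the minimum fuel control $u$ is non-negative on the $j$-th gap. Choose $\tilde h\in\mathcal P_m$, non-negative on $[-1,1]$ and strictly below the bounds other than the $j$-th, with
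$$\ell(\tilde h)-\pi(\tilde h(1),\theta)>\Phi(\theta).$$
Build $\tilde\phi$ from $\tilde h$ as in Step 4. On the $j$-th gap $\tilde\phi\le1$, so $|u|\ge u\tilde\phi$ there. In the proof of Lemma 3, and hence in the lower bound (6), we may therefore omit the integral over this gap. Step 4 then yields
$$\liminf\Phi_\varepsilon(\theta_\varepsilon)\ge\ell(\tilde h)-\pi(\tilde h(1),\theta),$$
contrary to (iii). So the block is $W_1$. ∎

## V. Characterization of a Polynomial Problem with $2^m$ Wells

### A. Constraints

For $0<r<1/5$ and $1\le j\le m$, put $e_j=j(j+1)/2+j(m-j)$. Define affine functions of $p\in\mathcal P_m$ by
$$S_j^1(p)=2^{-j}-r^{-e_j}p(r^j),\qquad S_j^0(p)=2^{-j}-(-1)^{m-j}r^{-e_j}p(-r^j).$$
Let $P$ be the polyhedron on which all $2m$ of them are non-negative. Call $p$ *strict* if all are positive. Finally, let
$$f_0(a)=\max_i\,(2a_ia-a_i^2)=a^2-\min_i\,(a-a_i)^2 .$$

**Lemma 4.** *For every $\delta>0$ there are $r$ and an affine function $\Lambda$ on $\mathcal P_m$ with the following properties. In (i) and (ii), $i$ is arbitrary and $g_j=g_j(i)$.*

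*(i) The functions $p(1),S_1^{g_1},\dots,S_m^{g_m}$ are affine coordinates on $\mathcal P_m$, and*
$$\Lambda(p)=l_i(p(1))+\sum_j\nu_{ij}S_j^{g_j}(p).$$
*Here $\nu_{ij}>0$, and $l_i$ is affine with $|l_i(a)-(2a_ia-a_i^2)|\le\delta(1+|a|)$.*

*(ii) If $|p(1)-a_i|\le\Delta/2$ and all $S_j^{g_j}(p)=0$, then all $S_j^{1-g_j}(p)>0$.*

*(iii) For every $a\in\mathbb R$ there is a strict $p$ with $p(1)=a$ and $\Lambda(p)\le f_0(a)+\delta(1+|a|)$.*

*Proof.* Write $p(s)=\sum_{l=0}^m\xi_l\,r^{l(l+1)/2}s^{m-l}$. In $r^{-e_j}p(\pm r^j)$, the $l$-th term carries $r$ to the power $(l-j)(l-j+1)/2$. This exponent vanishes for $l=j-1,j$ and is at least $1$ otherwise. Hence
$$S_j^g=2^{-j}-\xi_j+(-1)^g\xi_{j-1}+O(r\|\xi\|). \tag{12}$$
Also $p(1)=\xi_0+O(r\|\xi\|)$. We replace the coordinate $\xi_0$ by $p(1)$, which preserves (12). Take
$$\Lambda=\sum_{j=1}^m(4^{-j}-2^{1-j}\xi_j).$$
By continuity, it is enough to prove (i) and (ii) for the limit $r=0$ of (12).

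(i) The coordinate change is triangular. Comparing coefficients of $\xi_j$ gives $\nu_{im}=2^{1-m}$ and $\nu_{ij}=2^{1-j}\pm\nu_{i,j+1}$. By descending induction, $0<\nu_{ij}<2^{2-j}$.

On the line where all $S_j^{g_j}$ vanish,
$$\xi_{j-1}=-(-1)^{g_j}(2^{-j}-\xi_j). \tag{13}$$
Squaring and summing gives $\Lambda=\xi_0^2-\xi_m^2$. Since $g_1+\dots+g_j\equiv d_j\pmod 2$, iteration of (13) gives
$$\xi_0=-\sum_j(-1)^{d_j}2^{-j}\pm\xi_m=a_i\pm\xi_m .$$
Thus $l_i(a)=a^2-(a-a_i)^2=2a_ia-a_i^2$.

(ii) Here $|\xi_m|<2^{-m}$. Descending induction in (13) gives $|\xi_j|<2^{-j}$ for every $j$. Hence $S_j^{1-g_j}=2(2^{-j}-\xi_j)>0$.

(iii) Set $\xi_0=a$ and $\xi_j=2^{-j}-|\xi_{j-1}|-\sqrt r\,(1+|a|)$. Then $\|\xi\|=O(1+|a|)$. By (12), this point is strict for small $r$, uniformly in $a$. It is within $O(\sqrt r\,(1+|a|))$ of the point given by the same recursion with $r=0$. That point lies on one of the lines (13), where $\Lambda\le f_0(a)$. ∎

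Define $f(a)=\min\{\Lambda(p):p\in P,\ p(1)=a\}$. By (i) and (iii), the minimum is attained, $f$ is finite and convex, and
$$|f(a)-f_0(a)|\le\delta(1+|a|). \tag{14}$$

### B. Cost function

Put
$$b=\bar k+1,\qquad \kappa=b^2-1,\qquad \mu=\Delta/16,\qquad \lambda=(1-\mu)\kappa .$$
For $\zeta\in[-1,1]$ let $\chi=\mu\kappa\zeta/b$. For $\vartheta\in\mathbb R$ define
$$Y_f(\vartheta,\zeta)=\chi\vartheta-\frac{\vartheta^2}4+\max_{a\in\mathbb R}\big[-\lambda f(a)-a^2-ba\vartheta\big]. \tag{15}$$
The intervals
$$\Omega_i=\{-2(a+\lambda a_i)/b:\ |a-a_i|\le\Delta/4\}$$
are disjoint and decrease with $i$.

**Lemma 5.** *If $\delta$ in (14) is small enough, then $Y_f$ has wells $\Omega_i$. Moreover, for $\vartheta\in\Omega_i$ the maximizer in (15) satisfies $|a-a_i|\le\Delta/2$.*

*Proof.* First take $f=f_0$, which equals $2a_ia-a_i^2$ for $|a-a_i|\le\Delta$. For $\vartheta\in\Omega_i$, the strictly concave maximand is stationary at $a=-\lambda a_i-b\vartheta/2$. This point is within $\Delta/4$ of $a_i$. Therefore, on $\Omega_i$,
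$$Y_{f_0}=\tfrac\kappa4\vartheta^2+(\chi+\lambda ba_i)\vartheta+\lambda(\lambda+1)a_i^2 .$$
The vertex of this parabola is $\vartheta_i=-2(\chi+\lambda ba_i)/\kappa$. It corresponds to $a=(1-\mu)a_i+\mu\zeta$, which is within $\Delta/8$ of $a_i$. So $\vartheta_i$ is interior to $\Omega_i$, and (W1) holds. The value at $\vartheta_i$ is
$$\alpha_i=\lambda\mu(a_i-\zeta)^2-\lambda\mu\zeta^2-\chi^2/\kappa .$$
For arbitrary $\vartheta$, inserting $a=(\chi-\vartheta/2)/b$ in (15) gives
$$Y_f\ge\kappa a^2-2b\chi a+\chi^2-\lambda f(a). \tag{16}$$
For $f=f_0$, the right side equals $\min_i\big[\alpha_i+\frac{\kappa}{4b^2}(\vartheta-\vartheta_i)^2\big]$. The global minimizers are therefore exactly the $\vartheta_i$ for which $a_i$ is nearest to $\zeta$. This proves (W2).

Now let $\delta\to0$. By (14), $Y_f\to Y_{f_0}$ uniformly on compact sets, and the maximizers in (15) converge likewise. By (16), $Y_f\to\infty$ as $|\vartheta|\to\infty$, uniformly for $\delta\le1$ and $|\zeta|\le1$. Lemma 2 applies. ∎

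We fix such a $\delta$, together with $r$ and $\Lambda$. Let $\Lambda_0$ be the linear part of $\Lambda$.

### C. Choice of the data

Take $\tau_j=r^j$ for $j\le m$. The next $\lceil m/2\rceil$ points are the $-r^j$ with $m-j$ even. Any remaining points are *auxiliary* and are placed in $(-1,-1/2)$. The constraints at the points $-r^j$ with $m-j$ odd will come from $h\ge0$.

Let $Q=\prod(s+r^j)$, where the product runs over $2\le j\le m$ with $m-j$ odd. Define $h_0,h_1\in\mathcal P_m$ by
$$(h_0,h_1)=\begin{cases}\big(Q^2(s+r)^2,\ 3Q^2s^2\big),& m\text{ even},\\ \big(Q^2(4-3s),\ 3Q^2\big),& m\text{ odd},\end{cases}$$
and scale both by the same factor so that $h_0(1)=1$. Both are non-negative on $[-1,1]$. The zeros of $h_0$ there are double, and they are exactly the $-r^j$ with $m-j$ odd. Since $r<1/5$, we have $2<h_1(1)\le3$, and $h_1<h_0$ at every non-auxiliary $\tau$.

Choose $p_*\in\mathcal P_m$ with $p_*(1)=0$ and $p_*(-r^j)=2^{-j}r^{e_j}$ for $m-j$ odd. For small $\eta>0$, assign to a non-auxiliary point $\tau=\pm r^j$ the positive bound
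$$\beta=h_0(\tau)+\eta\big(p_*(\tau)+2^{-j}r^{e_j}\big).$$
At an auxiliary point take $\beta=1+h_0(\tau)+h_1(\tau)$. Then $h_1\in K$ for small $\eta$. Finally, put
$$\ell(h)=\kappa h(1)-\eta\lambda\Lambda_0(h),\qquad k(\zeta)=\bar k+\eta\chi,\qquad \Theta_i=2b+\eta\,\Omega_i .$$

**Proposition 2.** *For all small $\eta$, the following hold.*

*(i) Every $\theta\in\Theta_i$ is regular. For $j\le m$, the point $\tau_j$ is binding at $\theta$ if $g_j(i)=1$, and slack if $g_j(i)=0$.*

*(ii) The function $k(\zeta)\theta+\Phi(\theta)$ on $\theta\ge0$ has wells $\Theta_i$.*

*Proof.* Substitute
$$h=h_0+\eta(p+p_*),\qquad \theta=2b+\eta\vartheta,\qquad a=p(1),\qquad k=k(\zeta).$$
At a non-auxiliary point, $\beta-h(\tau)$ equals $\eta r^{e_j}$ times the corresponding $S_j^g(p)$. For $m-j$ odd, $h(-r^j)=\eta r^{e_j}S_j^0(p)$. Thus $h\in K$ implies $p\in P$.

Conversely, a fixed strict $p$ gives $h\in K$ for small $\eta$. Indeed, $p+p_*$ is positive near the zeros of $h_0$, and $h_0$ is bounded below by a positive constant on the rest of $[-1,1]$.

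Near $(c,\theta)=(1,2b)$ we have $\pi=c\theta^2/4-\theta+1/c$. For bounded $p$ and $\vartheta$, this gives
$$\pi(1+\eta a,\,2b+\eta\vartheta)=\bar k^2+\eta(\kappa a+\bar k\vartheta)+\eta^2\big(a^2+ba\vartheta+\tfrac14\vartheta^2\big)+O(\eta^3).$$
The first order terms cancel in the total cost, leaving
$$k\theta+\ell(h)-\pi(h(1),\theta)=\mathcal C+\eta^2\big[\chi\vartheta-\tfrac14\vartheta^2-\lambda\Lambda(p)-a^2-ba\vartheta\big]+O(\eta^3). \tag{17}$$
Here $\mathcal C$ is independent of $p$ and $\vartheta$, and
$$\mathcal C=\kappa+k(k+2)-\eta\lambda\Lambda_0(h_0)+O(\eta^2).$$

By Lemma 4(i), the bracket in (17) has compact superlevel sets on $P$. Its maximum on $P$ is $Y_f$. The left side of (17) is concave in $p$, and strict points are dense in $P$. We apply Lemma 1 along convergent sequences of $(\vartheta,\zeta)$, with the value $-\infty$ at infeasible points. Uniformly on compact sets,
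$$\eta^{-2}\big(k\theta+\Phi(\theta)-\mathcal C\big)\to Y_f(\vartheta,\zeta). \tag{18}$$
The maximizers $p$ stay bounded, and their limit points maximize the bracket on $P$.

(i) For $\vartheta\in\Omega_i$, the maximizing polynomials $h$ tend to $h_0$, and $h(1)\theta\to2b>2$. They are non-negative on $[-1,1]$, and $h_0''>0$ at the zeros of $h_0$. This gives regularity.

By compactness, it suffices to prove the remaining claims along sequences with $\vartheta$ converging in $\Omega_i$. By Lemma 5, a maximizer $p$ of the limiting bracket has $|p(1)-a_i|\le\Delta/2$. By Lemma 4(i) and (ii), it has $S_j^{g_j}(p)=0$ and $S_j^{1-g_j}(p)>0$ for all $j$.

If $g_j=0$, then $S_j^1(p)>0$, so $\tau_j$ is slack for small $\eta$.

If $g_j=1$, keep $p(1)$ fixed, move the coordinate $S_j^1$ to $-\sigma$, and move the other coordinates $S_l^{g_l}$ to $\sigma^2$. For small fixed $\sigma>0$, this lowers $\Lambda$ and satisfies strictly every constraint other than $S_j^1\ge0$. For small $\eta$, the corresponding $h$ satisfies all constraints of $K$ except the bound at $\tau_j$. By (17) and (18), its value exceeds $\Phi(\theta)$. So $\tau_j$ is binding.

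(ii) Global minimizers exist because $\Phi$ is continuous and non-negative. By (18) and Lemmas 2 and 5, it remains to show that they satisfy $\theta=2b+O(\eta)$, uniformly in $\zeta$. By (18), the minimum is at most $\mathcal C+O(\eta^2)$.

Put $c_1=h_1(1)$. Suppose first that $0\le\theta\le2(k+1)/c_1$. The concave function $k\theta-\pi(c_1,\theta)$ is non-negative at both ends of this interval. Using $h_1$ in (2), we get
$$k\theta+\Phi(\theta)-\mathcal C\ge\kappa(c_1-2)-O(\eta).$$
Such a $\theta$ is not a minimizer.

Otherwise put $c=2(k+1)/\theta\in(0,c_1)$. Then $k\theta-\pi(c,\theta)=k(k+2)/c$. A fixed strict $p$ with $p(1)=0$ gives $h^\circ\in K$ with $h^\circ(1)=1$ and $h^\circ=h_0+O(\eta)$. The broken line from $0$ through $h^\circ$ to $h_1$ lies in $K$. It contains an $h$ with $h(1)=c$ and $\|h-h_0\|=O(|c-1|+\eta)$. Use this $h$ in (2). Since $k(k+2)=\kappa+O(\eta)$ and $c\le3$, there is a constant $C$ such that
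$$k\theta+\Phi(\theta)-\mathcal C\ge\frac{|c-1|}{c}\big(\kappa|c-1|-C\eta\big)-C\eta^2 .$$
At a minimizer this forces $c=1+O(\eta)$, and hence $\theta=2b+O(\eta)$. ∎

## VI. Number of Optimal Sequences

### A. Proof of Theorem 1

Fix $\eta$ as in Proposition 2, so small that $I=k([-1,1])$ lies in $(0,\infty)$ and is as short as required. Put
$$k_i=k(a_i),\qquad T_{\max}=3+3/\min I,\qquad X=X_\varepsilon,\qquad \mathcal T_i=\varepsilon^5(2+\varepsilon^2\Theta_i).$$
Proposition 1 holds along arbitrary sequences. By compactness, its parts (iii) and (iv) hold for all small $\varepsilon$, uniformly for $\mathbf x_0\in X_\varepsilon$ and $\theta\in\bigcup_i\Theta_i$. The same is true of the bound on the dual maximizers obtained in its proof.

The positive points $\tau_j$ are $\tau_m<\dots<\tau_1$. By Proposition 2(i), the sequence for $\theta\in\Theta_i$ therefore ends with $\Sigma_i$. Replacing every block by $W_1$ gives an alternating sequence with at most $2(M+m/2)+2=n$ non-zero entries. This proves (i). Each state in $X_\varepsilon$ reaches the origin in time at most $3\varepsilon^5$, so $X_\varepsilon$ shrinks to the origin.

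We next apply Lemma 2 to $k(\zeta)\theta+\Phi_\varepsilon(\theta)$. It converges uniformly on the intervals $\Theta_i$. Let $\theta_\varepsilon$ be global minimizers for parameters $\zeta_\varepsilon\to\zeta$. By (i), some transfer costs at most $3\varepsilon^5(k+1)$, which excludes $T>T_{\max}$. A minimizer of the limit cost lies in some $\Theta_i$, and comparison with it gives
$$\limsup\big[k(\zeta_\varepsilon)\theta_\varepsilon+\Phi_\varepsilon(\theta_\varepsilon)\big]\le\min_{\theta\ge0}\big[k(\zeta)\theta+\Phi(\theta)\big].$$
By Proposition 1(i), the $\theta_\varepsilon$ are bounded and have non-negative limit points. By Proposition 1(ii), these points minimize the limit cost. Hence $k(\zeta)\theta+\Phi_\varepsilon(\theta)$ has wells $\Theta_i$ for all small $\varepsilon$ and all $\mathbf x_0\in X_\varepsilon$. By (5), this proves (iii) and the existence of the local optima in (ii).

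It remains to check the PMP at such a local optimum. Near its final time, $F$ is the maximum of $D$ over a fixed compact set, and $\partial D/\partial t_f=-(|\psi(t_f)|-1)_+$. By Danskin's theorem [18], the right and left derivatives of such a maximum are the largest and smallest values of this partial derivative over the maximizers. Local minimality of $kt_f+F$ gives
$$\min\,(|\psi(t_f)|-1)_+\le k\le\max\,(|\psi(t_f)|-1)_+ ,$$
where both extrema range over the dual maximizers. These form a convex set, so one of them has $|\psi(t_f)|=1+k$. Take $\mathbf p(t)=-e^{-\mathbf A^Tt}\mathbf v$ for this maximizer. By Lemma 3 the control minimizes $H$, and $H(t_f)=k+1-|\psi(t_f)|=0$. ∎

### B. Discussion

*1) Sequences of one initial state.* Let $\mathcal N(\mathbf x_0)$ be the number of sequences that are globally optimal for $\mathbf x_0$ for at least one $k>0$.

**Corollary 1.** *For every controllable single input system of order $n\ge9$, we have $\mathcal N\ge2^{(n-9)/4}$ on a non-empty open set. If the eigenvalues are real and non-zero, then $\mathcal N\le2^{n+3}$ everywhere.*

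*Proof.* The largest $m$ allowed in Theorem 1 satisfies $4m\ge n-9$, and the sequences for $k_0,\dots,k_{N-1}$ have different endings.

The upper bound is the count behind [1, Thm. 2] and [6]. Each of $\psi\pm1$ has at most $n$ zeros. The sequence of a normal extremal thus alternates between zero and non-zero entries, ends with a non-zero entry, and has at most $n+1$ such entries. There are at most $2^{n+3}-4$ sequences of this kind. An abnormal extremal is the unique time optimal control [3, Thm. 1] and adds at most one. ∎

*2) Local solvers.* Consider the program that minimizes $J$, subject to (1), over the instants $0\le t_1\le\dots\le t_{2n}=t_f$ of the alternating sequence in Theorem 1(i). For the systems of [1], this is the switching time program underlying (OP2) with alternating signs.

**Corollary 2.** *Under the hypotheses of Theorem 1, let $\mathbf x_0\in X$ and $k\in I$. This program has $2^m$ local minimizers with distinct final times. For $k=k_i$, at least $2^m-1$ of them are not global minimizers of the program.*

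*Proof.* Giving zero length to unused arcs makes each local optimum of Theorem 1(ii) a feasible point. Nearby feasible points have nearby final times, so it is a local minimizer. For $k=k_i$, the global optima of Problem 1 are also feasible for the program, and their final times lie in $\mathcal T_i$. ∎

*3) Tuning the weight.* Adding the optimality inequalities for two weights shows that optimal final times do not increase with $k$. By Theorem 1(iii), no $k>0$ selects a final time lying between two consecutive intervals $\mathcal T_i$. The optimal final time of a state in $X$ therefore jumps at least $2^m-1$ times.

*4) Limitations.* We give no lower bound on the size of $X$ or on the cost differences between the local optima. Some shallowness is unavoidable. Since $F$ is non-increasing, the total rise of $kt_f+F(t_f)$ over a time interval is at most $k$ times its length. For the same reason, rounding the optimal final time up to a grid of spacing $\sigma/k$ increases the cost by at most $\sigma$. The theorem thus concerns exact optima and their sequences.

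### C. Example

Take $\mathbf A=\operatorname{diag}(-1,\dots,-10)$ and $\mathbf B=[1,\dots,1]^T$, the tenth order analogue of the example in [1]. Theorem 1 applies with $m=2$ and $\bar k=1$. It gives initial states with four local optima for every weight near $1$. Table I lists the endings of their globally optimal sequences at four increasing weights. Each step creates or removes one negative pulse in the ending.

**Table I.** Endings of the optimal sequence for $m=2$

| Weight | $g_1g_2$ | Ending |
|---|---|---|
| $k_0$ | 00 | $(+1,0,+1,0,+1,0,-1)$ |
| $k_1$ | 01 | $(+1,0,-1,0,+1,0,+1,0,-1)$ |
| $k_2$ | 11 | $(+1,0,-1,0,+1,0,-1,0,+1,0,-1)$ |
| $k_3$ | 10 | $(+1,0,+1,0,-1,0,+1,0,-1)$ |

## VII. Conclusion

Every controllable single input LTI system of order $n\ge9$ has initial states with at least $2^{(n-9)/4}$ time-fuel local optima at a prescribed weight, and at least as many globally optimal sequences at nearby weights. A labelling of initial states by sequences that is valid for all weights must therefore contain exponentially long lists. Even a switching time program that contains the global optimum can have exponentially many other local minimizers.

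For real non-zero eigenvalues, the exponential growth rate of $\max_{\mathbf x_0}\mathcal N(\mathbf x_0)$ lies between $2^{1/4}$ and $2$. Its exact value, and the size of $\mathcal N$ for a typical initial state, remain open.
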